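# Exact Limits for Improving on 3-Restricted Trees in Hypergraphs and Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how well a minimum connected spanning subhypergraph can be approximated if the best 2-restricted and 3-restricted trees are within factors $a$ and $b$ of the optimum, where $1<b\le a\le 2b$. Assuming $\mathcal P\ne\mathcal{NP}$, the threshold is $\min_{0<u\le1}\{\ln(1/u)+au(1-u)+bu^2\}$. For the class with $a=2$ and $b=5/3$, to which the Steiner problem reduces, this is $1.5897\ldots$ For the Steiner problem itself we show that an optimal 3-restricted tree can be beaten in polynomial time whenever, for a fixed $r$, some $r$-restricted tree saves more than twice as much over the minimum spanning tree of the terminals. With $2-\epsilon$ in place of $2$, and $r$ depending on $\epsilon$, this task is $\mathcal{NP}$-hard.

## 1 Introduction

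Many approximation algorithms for the Steiner problem start from the same reduction. One computes a shortest tree for every set of at most $r$ terminals and regards these sets as the edges of a weighted hypergraph. Its spanning trees are called *$r$-restricted trees*. The best 2-restricted tree is within a factor $2$ of the optimum, the best 3-restricted tree is within $5/3$ [20], and the loss vanishes as $r$ grows [4]. Zelikovsky [21] used the bound $2$ to obtain the ratio $1+\ln2+\epsilon$. Prömel and Steger [17] used the bound $5/3$ to obtain the ratio $5/3+\epsilon$, by solving the 3-restricted problem with pfaffians. The later ratios $1.55$ [19], $\ln 4+\epsilon$ [5] and $1.288$ [15] depend on the inner structure of the trees for which the hyperedges stand.

In this paper we settle what can be achieved with the hypergraph and the two bounds alone. Consider all hypergraphs whose best 2-restricted and 3-restricted trees are within factors $a$ and $b$ of a minimum connected spanning subhypergraph, where $1<b\le a\le2b$. To our knowledge the best ratio known for this class is $\min\{b,\,1+\ln a\}$, see [14, 17] and [7, 21]. We prove that, unless $\mathcal P=\mathcal{NP}$, its approximation threshold is

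$$R(a,b)=\min_{0<u\le 1}\Big\{\ln\frac1u+a\,u(1-u)+b\,u^2\Big\}.\tag{1}$$

On the class with $a=2$ and $b=5/3$ the ratio of Prömel and Steger can therefore be brought arbitrarily close to $1.5897\ldots$, and no lower. If only $b=5/3$ is known, it cannot be improved. It is even $\mathcal{NP}$-hard to tell whether the best 3-restricted tree of a hypergraph is *exactly* optimal or too heavy by a factor $2.45$. Here the critical factor is $2.4554\ldots$

These bounds concern hypergraphs and do not change the known approximability of the Steiner problem. For that problem we obtain a sharp threshold of a different kind. Call the amount by which a tree is shorter than the best 2-restricted tree its *saving*. If, for a fixed $r$, some $r$-restricted tree saves more than twice as much as the best 3-restricted tree, then the latter can be beaten in polynomial time. For every factor between one and two, and suitable $r$, this is $\mathcal{NP}$-hard.

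The lower bound builds on Feige's reduction [10], in the form given in [8], and on its use by Guha and Khuller [13]. We combine it with an expander construction due to Moshkovitz [16] and with a pairing of independent points. The matching algorithm is a relative greedy algorithm [21] whose objective changes over time, as in Feldman [11]. Combining greedy steps with an exact solution of the small sets goes back to work on set cover, cf. Duh and Fürer [9]. The main new tool is an exchange inequality for optimal 3-restricted trees, which we prove with determinants.

## 2 Connected Spanning Subhypergraphs

Let $H=(V,F;w)$ be a connected hypergraph on $n$ vertices with nonnegative rational weights. Its *rank* is the largest size of an edge. A family $Z$ of subsets of $V$ *connects* $V$ if $(V,Z)$ is connected. In this case $\sum_{f\in Z}(|f|-1)\ge n-1$, and $Z$ is a *spanning tree* if equality holds.

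Minimum Connected Spanning Subhypergraph (MCS)
Input: A connected weighted hypergraph $H=(V,F;w)$.
Output: A family $T\subseteq F$ of minimum weight which connects $V$.

We write $opt$ for this minimum. The hypergraph $H_r$ consists of all sets $f$ with $2\le|f|\le r$ which lie in an edge of $H$, with weights $\bar w(f)=\min\{w(e)\mid f\subseteq e\in F\}$. Its spanning trees are the *$r$-restricted trees* of $H$, and $m_r$ denotes their minimum weight. Every connecting family can be shrunk to a spanning tree, so $m_r$ is also the minimum weight of a connecting family in $H_r$. Clearly

$$opt\le m_3\le m_2\le 2m_3 .$$

Prömel and Steger [17] reduce the computation of $m_3$ to weighted parity in a graphic matroid. Iwata and Kobayashi [14] solve the latter problem in deterministic polynomial time for binary weights. Hence:

**Fact 1.** [14, 17] *A 3-restricted tree of weight $m_3$ can be found in polynomial time.* □

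For rationals $1<b\le a\le 2b$ let $\mathcal H(a,b)$ be the class of hypergraphs with $m_2\le a\cdot opt$ and $m_3\le b\cdot opt$. By the inequalities above, other values of $a$ give no new classes. Note that $1+\ln b\le R(a,b)\le b$.

*The lower bound.* A *game* consists of a biregular bipartite multigraph $(A,B,E)$, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_e:\Sigma_A\to\Sigma_B$ for every edge $e$. A labelling of the vertices *satisfies* $e$ if $\pi_e$ maps the label of its end in $A$ to the label of its end in $B$. The *value* of the game is the largest fraction of edges satisfied by one labelling. We use the PCP theorem and the parallel repetition theorem in the following standard form.

**Lemma 2.** [2, 10, 18] *For every $\delta>0$ one can map Boolean formulas $\varphi$ in polynomial time to games, with degrees and alphabets bounded in terms of $\delta$, such that the value is $1$ if $\varphi$ is satisfiable and at most $\delta$ otherwise.* □

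To exclude even the smallest improvement over $m_3$, we shall need error terms proportional to the number of sets chosen. For this the game has to be an expander.

**Lemma 3.** *In Lemma 2 one may require the following in addition. Choose $v\in B$ uniformly, and choose two edges at $v$ uniformly and independently. Then, for every $X\subseteq A$ with $|X|=\mu|A|$, both edges end in $X$ with probability at most $\mu^2+\delta\mu$.*

*Proof.* Take a $D$-regular graph $\Gamma$ on $A$ whose nontrivial eigenvalues have absolute value at most $\sqrt\delta D$. For a suitable constant $D$ and large $|A|$ such a graph can be constructed in polynomial time [1]. We can make $|A|$ large by taking disjoint copies of the game.

In the new game a label of $x\in A$ is a list of old labels, one for each neighbour $y$ of $x$ in $\Gamma$. For each such $y$ and each old edge $e=yv$ there is a new edge $xv$, whose map applies $\pi_e$ to the entry for $y$. The new game is biregular, and it has value $1$ if the old one has. Conversely, given a new labelling, let every $y$ copy its label from a random neighbour in $\Gamma$. The expected fraction of satisfied old edges equals the fraction of satisfied new edges. So the value does not increase.

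Let $h(y)$ be the fraction of the neighbours of $y$ in $\Gamma$ which lie in $X$. A random new edge at $v$ ends in $X$ with probability equal to the mean of $h(y)$ over the old edges $yv$. By convexity and the eigenvalue bound, the probability in question is at most $\mathrm E_y[h(y)^2]\le\mu^2+\delta\mu$. □

**Lemma 4.** *Let $\eta>0$ and $L\ge1$. One can map a formula $\varphi$ in polynomial time to a set $\Omega$, a partition of $\Omega$ into blocks $\Omega_g$ of equal size $s$, a family $\mathcal S$ of subsets of $\Omega$, and an integer $\nu$, with the following properties.*

*(i) The numbers $s$ and $|\Omega|/\nu$ are integers bounded in terms of $\eta$ and $L$, and $|\Omega|/\nu\ge L$. Every set in $\mathcal S$ has at most $|\Omega|/\nu$ elements.*

*(ii) If $\varphi$ is satisfiable, then $\nu$ sets of $\mathcal S$ cover $\Omega$.*

*(iii) Let $\varphi$ be unsatisfiable. If $t\nu$ sets of $\mathcal S$ leave a fraction $u_g$ of each block $\Omega_g$ uncovered, then for a uniformly chosen block*

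$$\mathrm E_g\big[\min\{\ln(1/u_g),\,L\}\big]\le(1+\eta)\,t,$$

*where $\ln(1/0)=\infty$.*

*Proof.* Fix an integer $k\ge\max\{2,L\}$ with $k/(k-1)\le1+\eta/2$ and put $J=kL$. Choose $\delta>0$ with $Lk^2(J\sqrt\delta+\delta)\le\eta/2$, and take the game of Lemma 3. Let $d_A$ and $d_B$ be its degrees.

There is a block for every tuple $g=(v,e_1,\ldots,e_k)$, where $v\in B$ and the $e_i$ are edges at $v$, not necessarily distinct. Let $x_i$ be the end of $e_i$ in $A$. For random $g$ each $x_i$ is uniform in $A$. The block $\Omega_g$ is a copy of the set of all maps $\omega:\Sigma_B\to\{1,\ldots,k\}$. For $x\in A$ and $\sigma\in\Sigma_A$ define the set $S(x,\sigma)\in\mathcal S$ by

$$S(x,\sigma)\cap\Omega_g=\bigcup_{i:\,x_i=x}\{\omega\mid\omega(\pi_{e_i}(\sigma))=i\},$$

and let $\nu=|A|$. Each position $i$ contributes a fraction $1/(k\nu)$ of $\Omega$ to this set, and $|\Omega|/\nu=d_Ad_B^{k-1}k^{|\Sigma_B|}$. This proves (i).

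For (ii) take a labelling which satisfies all edges, and choose $S(x,\sigma)$ whenever $x$ has label $\sigma$. If $v$ has label $\beta$, then $\omega\in\Omega_g$ is covered by the set chosen for $x_i$, where $i=\omega(\beta)$.

For (iii) let $\Lambda(x)$ be the set of those $\sigma$ for which $S(x,\sigma)$ is chosen, and let $j_g=\sum_i|\Lambda(x_i)|$. Then $\mathrm E_g[j_g]=kt$. Call $g$ *bad* if $j_g\le J$ and the $k$ sets $\pi_{e_i}(\Lambda(x_i))$ are not pairwise disjoint.

If $j_g>J$, then $L<j_g/k$. If the $k$ sets are pairwise disjoint, then $\omega$ is uncovered exactly if it avoids one prescribed value in each of at most $j_g$ coordinates. In this case $u_g\ge(1-1/k)^{j_g}$, and so $\ln(1/u_g)\le j_g/(k-1)$. Consequently

$$\mathrm E_g\big[\min\{\ln(1/u_g),L\}\big]\le\frac{k}{k-1}\,t+L\cdot\mathrm{Prob}[g\text{ is bad}].\tag{2}$$

Let $X=\{x\mid 1\le|\Lambda(x)|\le J\}$ and $\mu=|X|/|A|$, so that $\mu\le t$. Let $\theta$ be the probability that $x_1,x_2\in X$ and that $\pi_{e_1}(\Lambda(x_1))$ meets $\pi_{e_2}(\Lambda(x_2))$. By symmetry $g$ is bad with probability at most $k^2\theta$.

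Lemma 3 gives $\theta\le\mu^2+\delta\mu$. For a second bound, label each $x\in X$ by a random element of $\Lambda(x)$. For each $v$ pick a random edge $e_2$ at $v$. If $x_2\in X$, label $v$ by the image under $\pi_{e_2}$ of an independently drawn element of $\Lambda(x_2)$. All other labels are arbitrary. A random edge is then satisfied with probability at least $\theta/J^2$, whence $\theta\le J^2\delta$.

Using the first bound if $\mu\le J\sqrt\delta$ and the second otherwise, we get $\theta\le(J\sqrt\delta+\delta)\mu$. So the last term of (2) is at most $\eta t/2$. □

We now add a cheap 3-restricted solution. An *$(a,b)$-system* is a weighted family of subsets of a set $Q$ which consists of

- all singletons, each of weight $a$,
- the classes of a partition of $Q$ into two-element sets, called *couples*, each of weight $2b$,
- further sets, each of weight at least $2b$.

We write $W=|Q|$ and denote by $cov$ the minimum weight of a cover of $Q$. Since $b\le a\le 2b$, covering any one element costs at least $a$, and covering any two elements costs at least $2b$.

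**Lemma 5.** *Let $1<b\le a\le2b$ and $\eta>0$ be rational. One can map a formula $\varphi$ in polynomial time to an $(a,b)$-system with $W\le cov\le bW$ such that*

$$cov\le(1+\eta)W\ \text{ if $\varphi$ is satisfiable},\qquad cov\ge R(a,b)\,W\ \text{ otherwise}.$$

*The sizes of the sets, their weights and the denominators of the weights are bounded in terms of $a$, $b$ and $\eta$.*

*Proof.* Apply Lemma 4 with $L=b$. For every ordered pair $(\omega,\omega')$ of points of the same block, equal points included, create a couple $\{(\omega,\omega',1),(\omega,\omega',2)\}$. Thus $W=2s|\Omega|$. For every $S\in\mathcal S$ add the set

$$S^*=\{(\omega,\omega',1)\mid\omega\in S\}\cup\{(\omega,\omega',2)\mid\omega'\in S\}$$

with weight $(1+\eta)W/\nu$. By Lemma 4(i) this weight is at least $2b$, and $|S^*|=2s|S|\le W/\nu$. So every set weighs at least its cardinality, which gives $cov\ge W$. The couples show that $cov\le bW$. If $\varphi$ is satisfiable, then $\nu$ of the sets $S^*$ cover $Q$.

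Let $\varphi$ be unsatisfiable, and consider a cover which uses $t\nu$ of the sets $S^*$. Among the couples of block $g$, these sets miss both elements of a fraction $u_g^2$, and exactly one element of a fraction $2u_g(1-u_g)$. Completing such a couple costs at least $2b$ and $a$, respectively. There are $W/2$ couples in all. By Lemma 4(iii) the weight of the cover, divided by $W$, is at least

$$(1+\eta)t+\mathrm E_g\big[a u_g(1-u_g)+bu_g^2\big]\ \ge\ \mathrm E_g\big[\min\{\ln(1/u_g),b\}+a u_g(1-u_g)+bu_g^2\big].$$

As $b\ge R(a,b)$, the expression in the last bracket is at least $R(a,b)$ for every $g$. □

**Theorem 6.** *Let $1<b\le a\le 2b$ and $0<\eta<R(a,b)-1$ be rational. Then there is an $r$ with the following property. Among the hypergraphs of rank at most $r$ on $W+1$ vertices with $m_2=aW$, $m_3=bW$ and $opt\ge W$, it is $\mathcal{NP}$-hard to distinguish those with $opt\le(1+\eta)W$ from those with $opt\ge R(a,b)W$.*

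*Proof.* Take the system of Lemma 5, add a new vertex $o$, and turn each set $S$ into an edge $S\cup\{o\}$ of the same weight. A family of edges connects $Q\cup\{o\}$ exactly if the sets cover $Q$. Hence $opt=cov$. In $H_3$ every pair weighs at least $a$. Every triple contains two elements of $Q$ and therefore weighs at least $2b$. Thus $m_2\ge aW$ and $m_3\ge bW$. The singletons and the couples attain these bounds. □

*A matching algorithm.* For a family $Z\subseteq F$ and $i\in\{2,3\}$ let $m_i(Z)$ be the minimum weight of a family of edges of $H_i$ which together with $Z$ connects $V$. It can be computed in polynomial time: give the edges of $Z$ weight zero and, for $i=3$, apply Fact 1.

We want to know how fast $m_3(Z)$ falls when edges are added to $Z$. The difficulty is that a new edge may make only one half of a triple redundant. We shall discard such triples completely and repair the damage with edges of a 2-restricted tree. The next lemma shows that one such tree suffices for all the repairs together.

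**Lemma 7.** *Let $U$ be a finite-dimensional vector space over $\mathbb Q$ with basis $M$. Let $U=\bigoplus_{f\in I}X_f=\bigoplus_{c\in T}Y_c$, where $1\le\dim X_f\le2$ for all $f$. Add a new index $0$ and put $Y_0=\{0\}$. Then there are sets $I_j\subseteq I$ and $M_j\subseteq M$, for $j\in T\cup\{0\}$, such that every $f\in I$ lies in exactly two of the $I_j$, the $M_j$ partition $M$, and*

$$U=Y_j+\sum_{f\notin I_j}X_f+\mathrm{span}(M_j)\qquad\text{for all }j.$$

*Proof.* Let $P_f:U\to X_f$ be the projections belonging to the first decomposition. For $z=(z_{fc})\in\mathbb Q^{I\times T}$ define a linear map $L_z:U\to U$ by

$$L_z\,y=\sum_{f\in I}z_{fc}P_f\,y\qquad\text{for }y\in Y_c .$$

If all $z_{fc}$ equal $1$, this is the identity. So $\det L_z$ is a nonzero polynomial in $z$.

Write $L_z$ as a matrix with respect to bases adapted to the two decompositions. One sees that, for each $f$, every monomial of $\det L_z$ has degree exactly $\dim X_f$ in the variables $z_{fc}$, $c\in T$. It therefore contains either one of these variables, with exponent $\dim X_f$, or two of them, each with exponent $1$. In particular, a monomial is determined by the set of its variables.

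Choose a monomial whose set of variables $G\subseteq I\times T$ is minimal under inclusion. No other monomial has all its variables in $G$. Hence $L_z$ is invertible for *every* $z$ with support $G$.

For $c\in T$ put $I_c=\{f\mid(f,c)\in G\}$, and let $I_0$ consist of those $f$ which occur in only one pair of $G$. Then every $f$ lies in exactly two of the $I_j$. Fix a $z$ with support $G$ in which the two nonzero entries of each $f\notin I_0$ are $+1$ and $-1$.

Let $K_j=Y_j+\sum_{f\notin I_j}X_f$. This sum is direct. For $j=0$ that is clear. For $c\in T$, a vector $y\in Y_c$ with $P_fy=0$ for all $f\in I_c$ satisfies $L_zy=0$ and is therefore zero. It follows that

$$\sum_j\dim(U/K_j)=\sum_j\Big(\sum_{f\in I_j}\dim X_f-\dim Y_j\Big)=2\dim U-\dim U=\dim U.\tag{3}$$

We claim that $\bigcap_jK_j=\{0\}$. Let $x$ lie in all $K_j$. For each $j$ there is a $y_j\in Y_j$ with $P_fx=P_fy_j$ for all $f\in I_j$. Put $y=\sum_{c\in T}y_c$. Then for every $f$

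$$P_fL_zy=\sum_{c\in T}z_{fc}P_fy_c=\Big(\sum_{c\in T}z_{fc}\Big)P_fx .$$

If $f\notin I_0$, the sum in parentheses vanishes. If $f\in I_0$, then $P_fx=P_fy_0=0$. Thus $L_zy=0$, so $y=0$, and all $y_c$ are zero. As every $f$ lies in some $I_j$, we get $P_fx=0$ for all $f$, which proves the claim.

By the claim and (3), the natural map $U\to\bigoplus_jU/K_j$ is an isomorphism. Write it as a matrix with columns indexed by $M$ and with one block of rows for each $j$. The Laplace expansion of its determinant along these blocks has a nonzero term (cf. [12]). This term yields a partition of $M$ into sets $M_j$ such that $M_j$ is mapped to a basis of $U/K_j$. □

**Lemma 8.** *Let $T\subseteq F$ connect $V$, let $Z\subseteq F$, and let $i\in\{2,3\}$. Then*

$$\sum_{c\in T}\big(m_i(Z)-m_i(Z\cup\{c\})\big)\ \ge\ 2\,m_i(Z)-m_2(Z).$$

For $i=2$ this is the known inequality behind the relative greedy algorithm [7, 21], whose fractional form is the bridge lemma of [5]. The new case is $i=3$.

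*Proof.* With a set $f\subseteq V$ associate the space of all vectors in $\mathbb Q^V$ which have support in $f$ and coordinate sum zero. Let $U$ be the space of $V$ modulo the spaces of the members of $Z$, and let $U_f\subseteq U$ be the image of the space of $f$. A family connects $V$ together with $Z$ exactly if its spaces $U_f$ span $U$. We may assume $U\ne\{0\}$, as otherwise both sides vanish.

Let $I$ and $M$ be inclusion-minimal families attaining $m_i(Z)$ and $m_2(Z)$. The pairs in $M$ correspond to a basis of $U$. Choose subspaces $X_f\subseteq U_f$ for $f\in I$ and $Y_c\subseteq U_c$ for $c\in T$ with $U=\bigoplus X_f=\bigoplus Y_c$. We have $\dim X_f\le2$, and no $X_f$ is zero because $I$ is minimal. So Lemma 7 applies.

It shows that $(I\setminus I_c)\cup M_c$ connects $V$ together with $Z\cup\{c\}$, and that $(I\setminus I_0)\cup M_0$ does so together with $Z$. Therefore

$$m_i(Z)-m_i(Z\cup\{c\})\ge\bar w(I_c)-\bar w(M_c)\quad(c\in T),\qquad 0\ge\bar w(I_0)-\bar w(M_0).$$

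The right-hand sides add up to $2\bar w(I)-\bar w(M)$. □

For $0<u\le1$ define

$$\Phi_u(Z)=u(1-u)\,m_2(Z)+u^2\,m_3(Z).$$

**Algorithm 9** (CONNECTED SPANNING SUBHYPERGRAPHS)
`Input:` A connected weighted hypergraph $H=(V,F;w)$ and integers $1\le p\le q$.
`Output:` A subfamily of $F$ which connects $V$.

1. Let $Z:=\emptyset$;
2. **for** $j:=p$ **to** $q-1$ **do**
   **while** some $e\in F$ satisfies $w(e)+\Phi_{j/q}(Z\cup\{e\})<\Phi_{j/q}(Z)$ **do** $Z:=Z\cup\{e\}$;
3. Compute a family attaining $m_3(Z)$, and replace each member by a lightest edge of $H$ containing it;
4. **return** these edges together with $Z$.

An edge added in step 2 changes $\Phi_{j/q}$, so it reduces the number of components of $(V,Z)$. Hence the algorithm evaluates $m_2$ and $m_3$ only $\mathcal O((n+q)|F|)$ times.

**Theorem 10.** *Let $u\in(0,1]$ be a fixed rational and let $\epsilon>0$ be fixed. With $p/q=u$ and $p\ge1/\epsilon$, Algorithm 9 runs in polynomial time and returns, for every connected weighted hypergraph, a solution of weight at most*

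$$\Big(\ln\frac1u+\epsilon\Big)\,opt+u(1-u)\,m_2+u^2\,m_3 .$$

*Proof.* We follow the quantity $w(Z)+\Phi_v(Z)$ while $v$ runs through $p/q,(p+1)/q,\ldots,1$. It starts at $\Phi_u(\emptyset)$, and it ends at $w(Z)+m_3(Z)$, which bounds the weight of the output. Adding an edge in step 2 decreases it.

Let $T$ be an optimal solution. When the while loop for $v=j/q$ stops, no edge of $T$ passes its test. By Lemma 8,

$$opt\ge\sum_{c\in T}\big(\Phi_v(Z)-\Phi_v(Z\cup\{c\})\big)\ge v(1-v)\,m_2(Z)+v^2\big(2m_3(Z)-m_2(Z)\big)=v\,\frac{\partial\Phi_v(Z)}{\partial v}.$$

Since $m_3(Z)\le m_2(Z)$, the function $\Phi_v(Z)$ is concave in $v$. Raising $v$ by $1/q$ therefore increases it by at most $opt/(qv)=opt/j$. Finally, $\sum_{j=p}^{q-1}1/j\le\ln(q/p)+1/p$. □

We say that MCS has *threshold* $\rho$ on a class of hypergraphs if, for every $\epsilon>0$, ratio $\rho+\epsilon$ can be achieved in polynomial time, while achieving ratio $\rho-\epsilon$ is $\mathcal{NP}$-hard even for some bounded rank depending on $\epsilon$. The hypergraphs of Theorem 6 belong to $\mathcal H(a,b)$. Choosing $u$ in Theorem 10 close to a minimizer of (1), we obtain:

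**Corollary 11.** *For all rationals $1<b\le a\le2b$, MCS has threshold $R(a,b)$ on $\mathcal H(a,b)$.* □

Next we drop all information about $m_2$. Let

$$\tau=\min_{0<u<1}\frac{\ln(1/u)}{(1-u)^2}=2.4554\ldots$$

**Corollary 12.** *(i) For $1<\alpha<\tau$ it is $\mathcal{NP}$-hard to distinguish hypergraphs with $opt=m_3$ from hypergraphs with $opt\le m_3/\alpha$, even for some bounded rank depending on $\alpha$.*

*(ii) For $\alpha>\tau$ there are a $\gamma>0$ and a polynomial time algorithm which finds a solution of weight at most $(1-\gamma)m_3$ whenever $opt\le m_3/\alpha$.*

*Proof.* We have $R(2b,b)=b+\min_u\{\ln(1/u)-b(1-u)^2\}$, which equals $b$ for $b\le\tau$. For (i) apply Theorem 6 with a rational $b\in(\alpha,\tau)$, with $a=2b$, and with $1+\eta\le b/\alpha$.

For (ii) recall that $m_2\le2m_3$. The bound of Theorem 10 is then at most $\big(1-(1-u)^2+(\ln(1/u)+\epsilon)/\alpha\big)\,m_3$. For suitable $u$ and $\epsilon$ the factor is less than $1$. □

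*Remark.* Nothing like (i) holds for 2-restricted trees. By the case $i=2$ of Lemma 8, we have $opt<m_2$ exactly if a single edge $e$ satisfies $w(e)+m_2(\{e\})<m_2$. So both $m_2$ and $m_3$ are easy to compute, but only for $m_2$ is it easy to recognize whether it is the optimum.

## 3 Limits of Improvement for the Steiner Problem

Let $N$ be a connected network with nonnegative edge lengths, and let $K$ be a set of at least two terminals. We write $smt$ for the length of a shortest tree in $N$ containing $K$. The hypergraph $H_r(N,K)$ has vertex set $K$. Its edges are all sets of $2$ to $r$ terminals, each weighted by the length of a shortest tree containing it. For fixed $r$ it can be computed in polynomial time.

In this section $m_r$ is the minimum weight of a spanning tree of $H_r(N,K)$. As the weights are monotone under inclusion, this agrees with our earlier notation. Every connecting family yields a Steiner tree whose length is at most the weight of the family. It is known that $m_2\le2\,smt$, that $m_3\le\frac53smt$ [20], and that $m_r\le(1+1/\lfloor\log_2r\rfloor)\,smt$ [4].

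For $r\ge3$ the hypergraph $H_r(N,K)$ thus lies in $\mathcal H(2,5/3)$, and any ratio for MCS on this class carries over to the Steiner problem with an arbitrarily small loss. The analysis of the relative greedy algorithm [21] uses the bound on $m_2$ and ignores the one on $m_3$. That of Prömel and Steger [17] does the opposite. Both turn out to be best possible for the information they use.

**Corollary 13.** *MCS has threshold $1+\ln2$ on the hypergraphs with $m_2\le2\,opt$, and threshold $5/3$ on those with $m_3\le\frac53opt$. On the hypergraphs satisfying both conditions it has threshold*

$$2-\frac{\sqrt3}2+\ln\Big(1+\frac1{\sqrt3}\Big)=1.5897\ldots$$

*Proof.* The three classes are $\mathcal H(2,2)$, $\mathcal H(10/3,5/3)$ and $\mathcal H(2,5/3)$. The minimum in (1) is attained at $u=1/2$, at $u=1$ and at $u=(3-\sqrt3)/2$, respectively. □

We now turn to lower bounds which hold for all algorithms that are given the network itself.

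*From set systems to networks.* Take an $(a,b)$-system on $Q$ with largest weight $\ell$, and let $K=Q\cup\{o\}$. For every set $S$ of the system introduce a nonterminal $v_S$. Join it to $o$ by an edge of length $w(S)$ and to each element of $S$ by an edge of length $\ell$.

**Fact 14.** *In this network $smt=\ell W+cov$, $m_2=(\ell+a)W$ and $m_3=(\ell+b)W$. If all sets have fewer than $r$ elements, then $m_r=smt$.*

*Proof.* Consider a tree containing a set $f$ of terminals. Root it at some $y\in f$, taking $y=o$ if $o\in f$. Each $x\in f\setminus\{y\}$ is joined to its parent by an edge of length $\ell$, and this parent is a vertex $v_S$ with $x\in S$. In turn, $v_S$ is joined to its own parent by an edge of length at least $w(S)$. So the length of the tree is at least $\ell(|f|-1)$ plus the cost of covering $f\setminus\{y\}$.

For $f=K$ this gives $smt\ge\ell W+cov$. It also shows that pairs weigh at least $\ell+a$ and triples at least $2(\ell+b)$, which gives the lower bounds on $m_2$ and $m_3$.

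Conversely, take a cover and assign each element to one set containing it. The resulting stars through $o$ form a spanning tree of $H_r(N,K)$ if the sets used have fewer than $r$ elements. Their total length is at most $\ell W$ plus the weight of the cover. Apply this to the singletons, to the couples and to an optimal cover. □

In both applications below the lengths are, after scaling, polynomially bounded positive integers. By subdividing edges we may therefore pass to unweighted graphs.

**Theorem 15.** *(i) For every fixed $r\ge3$ there is a polynomial time algorithm which finds a Steiner tree of length less than $m_3$ in every network with*

$$m_2-m_r>2\,(m_2-m_3).$$

*(ii) For every $0<\epsilon<1$ there are $r$ and $\gamma>0$ with the following property. Among the unweighted graphs with $smt=m_r$ and $m_2-m_3\ge\gamma m_2$, it is $\mathcal{NP}$-hard to distinguish those with*

$$m_2-m_r\ge(2-\epsilon)(m_2-m_3)$$

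*from those with $smt=m_3$.*

*Proof.* (i) The assumption says that $m_r<2m_3-m_2$. Apply Lemma 8 to $H_r(N,K)$ with $Z=\emptyset$, $i=3$ and a minimum spanning tree $T$. It shows that some $c\in T$ satisfies $w(c)+m_3(\{c\})<m_3$. We try all edges $c$ of $H_r(N,K)$.

(ii) For $a=2$ and $b=3/2$ the function in (1) has derivative $-(1-u)^2/u$. Hence $R(2,3/2)=3/2$. Apply Lemma 5 with these values and a rational $\eta\le\epsilon/2$, and then Fact 14. We get $m_2-m_3=W/2=m_2/(2\ell+4)$, where $\ell$ and the set sizes are bounded in terms of $\epsilon$. If $\varphi$ is satisfiable, then $m_2-m_r=2W-cov\ge(1-\eta)W$. Otherwise $cov=\frac32W$, that is, $smt=m_3$. □

Berman and Ramaiyer [3] find, for fixed $r$, a tree of length at most

$$m_2-\tfrac12(m_2-m_3)-\tfrac13(m_3-m_4)-\cdots-\tfrac1{r-1}(m_{r-1}-m_r).$$

Fact 1 raises the first coefficient from $\frac12$ to $1$, but gives up all the others. One might hope to keep some part of them. Our last result shows that this fails already for the second coefficient.

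**Theorem 16.** *It is $\mathcal{NP}$-hard to decide whether $smt<m_3$, even in unweighted graphs with $smt=m_4$. Hence, unless $\mathcal P=\mathcal{NP}$, there is no $\gamma>0$ for which a Steiner tree of length at most $m_3-\gamma(m_3-m_4)$ can always be found in polynomial time.*

*Proof.* Take an instance of Exact Cover by 3-Sets with elements $x_1,\ldots,x_h$. Add new elements $x_i',y_i,z_i$ and new triples $D_i=\{x_i',y_i,z_i\}$. The couples are $\{x_i,x_i'\}$ and $\{z_i,y_{i+1}\}$, with indices modulo $h$. Thus $W=4h$. Let $b=W$ and $a=2b$, and give all old and new triples the weight $3b-1$. Together with the singletons this is an $(a,b)$-system. By Fact 14 it suffices to show that $cov<bW$ exactly if the given instance has an exact cover.

An exact cover together with all $D_i$ has weight $bW-W/3$.

For the converse, note that every set weighs at least $b-\frac13$ per element, and a singleton at least twice as much. Moreover $(b-\frac13)(W+1)>bW$. So a cover of weight less than $bW$ is a partition without singletons, and it contains a triple. If it contains an old triple with an element $x_i$, then it contains $D_i$, since $x_i'$ has to be covered. If it contains $D_i$, then it contains $D_{i+1}$, since $y_{i+1}$ has to be covered. Hence it contains all $D_i$ and no couple, and its old triples form an exact cover. □

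For comparison, the Steiner problem in networks can be approximated within $1.288$ [15], and it is $\mathcal{NP}$-hard to approximate within $96/95$ [6]. Our results do not narrow this gap. Corollary 13 does show that, unless $\mathcal P=\mathcal{NP}$, a polynomial time algorithm with a ratio below $1.5897$ must exploit more about $H_r(N,K)$ than the bounds $2$ and $5/3$. We do not know the threshold of MCS when the bounds of [4] for $m_4,m_5,\ldots$ are imposed as well, nor whether Algorithm 9 can be parallelized.
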